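# 2D Eigenvalue Problem: Number of Well-Separated Solutions on the Leading Eigencurves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two dimensional eigenvalue problem (2DEVP) of a Hermitian pair $(A,C)$ describes the stationary points of the eigencurves of $A-\mu C$. Known bounds on the number of its solutions grow with the order of the matrices. We count the 2D-eigenvalues on the $k$ largest eigencurves, with $\mu$ in an interval $\mathcal I$, whose values differ pairwise by at least $\epsilon\|C\||\mathcal I|$. For $\epsilon\le1/2$ there are at most $c_k\log^2(1/\epsilon)$ of them, where $c_k$ depends on $k$ alone. For each $k\ge2$ and small $\epsilon$, explicit pairs have at least a constant times $k\log(1/\epsilon)$ of them. For $k=2$ the order $\log(1/\epsilon)$ is exact. We apply these results to the optimization of the $k$-th eigenvalue and to the real minmax problem of two Rayleigh quotients.

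## 1 Introduction

Let $A,C\in\mathbb C^{n\times n}$ be Hermitian, with $C$ indefinite. The 2DEVP, introduced by Su, Lu and Bai [11], asks for $\mu,\lambda\in\mathbb R$ and $x\in\mathbb C^n$ with

$$
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1. \tag{1.1}
$$

The point $(\mu,\lambda)$ is a *2D-eigenvalue* and $x$ is a *2D-eigenvector*. We call $\lambda$ the *height* of the point. The eigenvalues $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ of $A-\mu C$ form the *sorted eigencurves*, and each of their local extrema is a 2D-eigenvalue.

The curve $\lambda_1$ is convex, so all 2D-eigenvalues on it have one height. We ask how much of this survives on $\lambda_2,\lambda_3,\dots$ when $n$ is arbitrarily large. A computation distinguishes heights only up to a tolerance, so we count as follows.

**Definition 1.1.** Let $\mathcal I$ be a compact interval of length $|\mathcal I|>0$. A set of 2D-eigenvalues is *$\epsilon$-separated over $\mathcal I$* if their first components lie in $\mathcal I$ and their heights differ pairwise by at least $\epsilon\|C\||\mathcal I|$. Let $N_k(\epsilon)$ be the largest size of such a set on the curves $\lambda_1,\dots,\lambda_k$, over all $n$, all $(A,C)$ and all $\mathcal I$.

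Here $\|\cdot\|$ is the spectral norm. Since $\|C\||\mathcal I|$ bounds the variation of every eigencurve on $\mathcal I$, the number $\epsilon$ is a relative tolerance.

A necessary and sufficient condition for a pair to have finitely many 2D-eigenvalues is given in [11]. Plestenjak [9] shows that a biregular pencil has at most $n(n-1)$ zero-group-velocity points, with equality over $\mathbb C$ in the generic case. This bound is the same for all eigencurves and grows with $n$.

Less is known independently of $n$. Binding and Volkmer [1] showed, for Sturm–Liouville problems, that a line meets the first $k$ eigencurves at most $2k$ times. By Fan's theorem [4], $\lambda_k$ is a difference of two convex functions. This limits its $\epsilon$-separated local extrema to $O(\sqrt{k/\epsilon})$, and we know of no better earlier estimate. Separated critical values of smooth maps were counted by Yomdin [12], but eigencurves have corners and no uniform bounds on higher derivatives.

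Our objective is to show that the growth in $1/\epsilon$ is only polylogarithmic. For $0<\epsilon\le1/2$ we prove

$$
N_k(\epsilon)\le c_k\log^2(1/\epsilon),\qquad N_2(\epsilon)\le 9+4\log_2(1/\epsilon).
$$

For integers $k,m\ge2$ we prove

$$
N_k(10^{-9m}/k)\ge\lfloor k/2\rfloor\, m .
$$

The order is therefore determined for $k=2$. For $k\ge3$ a factor $\log(1/\epsilon)$ remains between the bounds. The constant $c_k$ comes from a compactness argument and is not explicit.

Section 2 describes two applications, and Section 3 constructs the examples. Section 4 collects inertia properties of $A-\mu C$. Section 5 proves a local finiteness theorem that is uniform in $n$, and Section 6 derives the upper bounds. Section 7 returns to the applications, and Section 8 concludes.

## 2 Applications

### 2.1 Optimization of the $k$-th eigenvalue

For $k\ge2$ the problem $\min_{\mu\in\mathcal I}\lambda_k(\mu)$ is nonconvex, and a local method may be trapped behind a peak. We say that $\lambda_k$ has *$m$ peaks of size $\gamma>0$* on $\mathcal I$ if there are points $a_0<b_1<a_1<\dots<b_m<a_m$ in $\mathcal I$ with

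$$
\lambda_k(b_i)\ge\max\{\lambda_k(a_{i-1}),\lambda_k(a_i)\}+\gamma,\qquad i=1,\dots,m.
$$

Corollary 7.1 shows that many peaks can occur only if they are very small.

### 2.2 Minmax of Rayleigh quotients

For real symmetric $A$ and $B$, consider

$$
\min_{0\ne x\in\mathbb R^n}\max\{\rho_A(x),\rho_B(x)\},\qquad \rho_A(x)=\frac{x^TAx}{x^Tx}. \tag{2.1}
$$

The global solution of the minmax problem is related to the 2DEVP in [11]. Local solutions of quadratic problems with two homogeneous constraints are characterized by Song, Liu and Xia [10], following Martínez [7]. Corollary 7.2 bounds the number of distinguishable local minimum values of (2.1), independently of $n$.

## 3 2DEVPs with many separated solutions

We prescribe the 2D-eigenvalues and 2D-eigenvectors and solve for the matrices, as in Loewner interpolation [8].

**Example 1.** Let $m\ge2$ and $\mu_j=100^j$ for $j=1,\dots,m$. Define $m\times m$ matrices by

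$$
K_{ij}=(\mu_i-\mu_j)^2,\qquad G_{jj}=\frac1{\mu_j},\qquad G_{ij}=-\frac{K_{ij}}{(\mu_i+\mu_j)(\mu_i^2+\mu_j^2)}\quad(i\ne j),
$$

and $M_{ij}=\mu_jK_{ij}+\mu_j^4G_{ij}$. The matrix $M$ is symmetric, because $(\mu_i-\mu_j)K_{ij}+(\mu_i^4-\mu_j^4)G_{ij}=0$.

For $i<j$ put $r=\mu_i/\mu_j$, so that $\sqrt r=10^{i-j}$. Then $|G_{ij}|\le\sqrt{r}\,\sqrt{G_{ii}G_{jj}}$. After scaling $G$ to unit diagonal, its off-diagonal absolute row sums are at most $2/9$. Hence $G\succ0$ and $\|G^{-1}\|\le\frac97\,100^m$. Set

$$
A=G^{-1/2}MG^{-1/2},\qquad C=G^{-1/2}KG^{-1/2}.
$$

The matrix $C$ is indefinite, since $K\neq0$ has zero diagonal. We have $(M-\mu_jK-\mu_j^4G)e_j=0$ and $K_{jj}=0$. Thus every $(\mu_j,\mu_j^4)$ is a 2D-eigenvalue of $(A,C)$.

We now locate these points. Let $w_l=(\mu_1^l,\dots,\mu_m^l)^T$ and $E=M-w_1w_2^T-w_2w_1^T$. Then $E_{jj}=-\mu_j^3$, and for $i<j$,

$$
|E_{ij}|=\mu_j^3\,r\left|(1-r)^2\frac{1+r+r^2}{1+r+r^2+r^3}-(1+r)\right|\le3r^2\mu_j^3=3\sqrt r\,(\mu_i\mu_j)^{3/2}.
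$$

The scaled off-diagonal absolute row sums are at most $2/3$, so $E\prec0$. The quadratic form of $K=w_0w_2^T+w_2w_0^T-2w_1w_1^T$ vanishes on $\{w_1,w_2\}^\perp$. Hence $M-\mu K$ is negative definite on this subspace of codimension two, for every $\mu$. So $A-\mu C$ has at most two nonnegative eigenvalues, and all $m$ points lie on $\lambda_1$ or $\lambda_2$.

Finally, for $\mathcal I=[0,100^m]$ we have $\|C\||\mathcal I|\le\frac97m\,100^{4m}\le10^{9m}$. $\square$

**Theorem 3.1.** *For integers $k,m\ge2$, we have $N_k(10^{-9m}/k)\ge\lfloor k/2\rfloor m$.*

*Proof.* Let $q=\lfloor k/2\rfloor$. Take the direct sum of the pairs $(A+\frac lqI,C)$, $l=0,\dots,q-1$, with $(A,C)$ from Example 1. It has the $qm$ 2D-eigenvalues $(\mu_j,\mu_j^4+l/q)$, whose heights differ by at least $1/q$. For every $\mu$, at most $2q\le k$ of its eigenvalues exceed $1$. All these points therefore lie on its first $k$ eigencurves. $\square$

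## 4 The associated parameter eigenvalue problem

We first recall what we need from [11].

**Theorem 4.1 ([11]).**

1. *The eigenvalues of $A-\mu C$ can be arranged into $n$ real analytic functions of $\mu$, the analyticalized eigencurves.*
2. *A point is not a 2D-eigenvalue if the analyticalized eigencurves through it all have positive slope there, or all have negative slope there.*
3. *Every local extremum of a sorted eigencurve is a 2D-eigenvalue.*
4. *If $C$ is nonsingular, every 2D-eigenvalue has $|\mu|\le\|A\|\|C^{-1}\|$.*

Write $L(\mu,\lambda)=A-\mu C-\lambda I$, and let $n_+$ denote the number of positive eigenvalues. Then $n_+(L(\mu,\lambda))\le k-1$ exactly when $\lambda\ge\lambda_k(\mu)$. We use three standard facts about Hermitian matrices.

- **(I1)** $n_+(M+M')\le n_+(M)+n_+(M')$.
- **(I2)** Compression to a subspace of codimension $r$ lowers $n_+$ by at least $0$ and at most $r$.
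- **(I3)** If a Hermitian pencil $M(\tau)$ is nonsingular at $a<b$, then $|n_+(M(a))-n_+(M(b))|$ is at most the number of roots of $\det M(\tau)$ in $(a,b)$, counted with multiplicity.

The next proposition is a matrix form of the bound in [1]. Its proof is the usual inertia count for indefinite pencils [5].

**Proposition 4.1.** *Let $\mu_0<\dots<\mu_{2m}$. If $\lambda_k(\mu_i)<h$ for even $i$ and $\lambda_k(\mu_i)>h$ for odd $i$, then $m\le k-1$. In particular, $\lambda_k-h$ changes sign at most $2k$ times.*

*Proof.* Translate so that $\mu_0=0$, and perturb $h$ so that every $L(\mu_i,h)$ is nonsingular. Put $L_0=L(0,h)$ and $\kappa=n_+(L_0)\le k-1$.

As $\tau$ runs from $-\infty$ to $+\infty$, the integer $n_+(\tau L_0-C)$ goes from $n-\kappa$ to $\kappa$. By (I3), its total variation over nonsingular points is at most $n$. Its increases therefore sum to at most $\kappa$. At $\tau=1/\mu_i$ it equals $n_+(L(\mu_i,h))$. It thus increases between $1/\mu_{2i}$ and $1/\mu_{2i-1}$ for each $i=1,\dots,m$, and $m\le\kappa$. $\square$

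The following proposition shows that 2D-eigenvalues on $\lambda_k$ cannot follow a slanted line closely.

**Proposition 4.2.** *Let $k\ge2$. Let $p_i=(\mu_i,h_i)$, $i=0,\dots,k$, be 2D-eigenvalues on $\lambda_k$, with $\mu_i$ and $h_i$ both strictly increasing. Let $s_{ij}$ be the slope of the chord $p_ip_j$. Then for some $1\le i<j\le k$,*

$$
\left|1-\frac{s_{ij}}{s_{0i}}\right|>\frac1{k-1}.
$$

*Proof.* Let $x_i$ be a 2D-eigenvector at $p_i$. By (1.1), $x_i^HL(p_0)x_i=h_i-h_0$.

For $1\le i<j$, the function $p\mapsto x_i^HL(p)x_j$ is affine and vanishes at $p_i$ and $p_j$. Its derivative in $\lambda$ is $-x_i^Hx_j$. Hence

$$
x_i^HL(p_0)x_j=(x_i^Hx_j)\,(h_i-h_0)\left(1-\frac{s_{ij}}{s_{0i}}\right).
$$

If the assertion fails, each of these entries has modulus less than $\sqrt{(h_i-h_0)(h_j-h_0)}/(k-1)$. After diagonal scaling, the matrix $[x_i^HL(p_0)x_j]_{i,j=1}^k$ is then strictly diagonally dominant with positive diagonal. This gives $n_+(L(p_0))\ge k$, which is impossible on $\lambda_k$. $\square$

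Replacing $C$ by $-C$ gives the same statement for chords of negative slope, with the points ordered by height.

## 5 Local number of 2D-eigenvalues

For a rectangle $R$, let $\frac12R$ be the concentric rectangle with sides half as long.

**Theorem 5.1.** *For every integer $\kappa\ge0$ there is a number $T(\kappa)$ with the following property. Let $(A,C)$ have any order, and let $R$ be a closed rectangle with sides parallel to the axes on which $n_+(L)\le\kappa$. Then any set of 2D-eigenvalues in $\frac12R$, no two of which share a coordinate, has at most $T(\kappa)$ elements.*

The proof rests on two propositions. The first says that, up to a nonvanishing factor, $\det L$ behaves in $R$ like a polynomial of degree $8\kappa$, although its true degree is $n$.

**Proposition 5.1.** *Suppose that $n_+(L)\le\kappa$ on $[-1,1]^2$ and that $L(0,0)$ is nonsingular. Put $D=8\kappa$. There is a function $\Phi=\sum c_{ab}\mu^a\lambda^b$, holomorphic on $|\mu|+|\lambda|<1$ and with the same zeros there as $\det L$, such that*

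$$
|c_{ab}|\rho_1^a\rho_2^b\le K\,4^{a+b}\max_{a'+b'\le D}|c_{a'b'}|\rho_1^{a'}\rho_2^{b'} \tag{5.1}
$$

*for all $a,b\ge0$ and $0<\rho_1,\rho_2\le1$. The constant $K$ depends only on $\kappa$.*

*Proof.* Intersect the nonpositive spectral subspaces of $L$ at the four corners of the square. The resulting subspace $V$ has codimension $r\le4\kappa$, and the compression $L_V$ is negative semidefinite on the whole square. Thus $B=-L_V(0,0)=I-L_V(0,-1)$ is positive definite, and

$$
-L_V(\mu,\lambda)=B^{1/2}(I+\mu X+\lambda Y)B^{1/2},\qquad \|\theta_1X+\theta_2Y\|\le1\ \text{ for }\theta\in[-1,1]^2 .
$$

So $\det L_V\ne0$ when $|\mu|+|\lambda|<1$. Define $\Phi=\det L/\det L_V$, with denominator $1$ if $V=\{0\}$.

Fix $\theta\in[-1,1]^2$ and write $L(t\theta)=L_0-tL_1$. Then

$$
\Phi(t\theta)=\Phi(0)\,\frac{\prod_{i=1}^{n}(1-\tau_it)}{\prod_{i=1}^{n-r}(1-\sigma_it)} .
$$

Here the $\tau_i$ are the roots of $\det(\tau L_0-L_1)$, and the $\sigma_i\in[-1,1]$ are the eigenvalues of $-(\theta_1X+\theta_2Y)$.

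Let $Z_0(\tau)$ be the number of $\sigma_i>\tau$. By (I2),

$$
Z_0(\tau)\le n_+(\tau L_0-L_1)\le Z_0(\tau)+r .
$$

By (I3), every interval whose endpoints avoid all $\tau_i$ and $\sigma_i$ therefore satisfies

$$
\#\{\tau_i\text{ in the interval}\}\ge\#\{\sigma_i\text{ in the interval}\}-r. \tag{5.2}
$$

Consequently, the number $n'$ of $\tau_i$ in $[-1,1]$ satisfies $n-2r\le n'\le n$. Let $Z(\tau)$ count the $\tau_i$ in $(\tau,1]$. Applying (5.2) on both sides of $\tau$ gives $|Z(\tau)-Z_0(\tau)|\le2r$ for almost every $\tau\in(-1,1)$. Hence, for $j\ge1$, the numbers

$$
\beta_j=\sum_{\tau_i\in[-1,1]}\tau_i^j-\sum_i\sigma_i^j=(-1)^j(n'-n+r)+\int_{-1}^1j\tau^{j-1}(Z-Z_0)\,d\tau
$$

satisfy $|\beta_j|\le5r$. We obtain

$$
\Phi(t\theta)=Q(t)\exp\Big(-\sum_{j\ge1}\beta_jt^j/j\Big),
$$

where $Q$ is a polynomial of degree at most $2r\le D$.

The Taylor coefficients of this exponential, and of its reciprocal, are dominated by those of $(1-t)^{-20\kappa}$. Let $\Phi_j$ be the homogeneous part of $\Phi$ of degree $j$. Multiplying by the reciprocal bounds the coefficients of $Q$ by a constant times $\max_{l\le D}|\Phi_l(\theta)|$. Multiplying back gives

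$$
|\Phi_j(\theta)|\le K'(j+1)^{20\kappa}\max_{l\le D}|\Phi_l(\theta)|,
$$

with $K'$ depending only on $\kappa$.

Take $\theta=(\rho_1\xi,\rho_2)$ with $\xi\in[-1,1]$. By Bernstein's growth lemma, a polynomial of degree at most $j$ bounded by $1$ on $[-1,1]$ is bounded by $3^j$ on the unit disc. Its coefficients are then at most $3^j$. Applying this to $\Phi_j(\rho_1\xi,\rho_2)$ proves (5.1). $\square$

The second proposition selects points at widely different scales.

**Proposition 5.2.** *Let $m\ge1$ and $q\ge4$ be integers. Every finite set of at least $2q^{m+1}$ numbers in $[-2,2]$ contains $c,t_1,\dots,t_m$ with*

$$
0<|t_1-c|\le4/q,\qquad 0<|t_{j+1}-c|\le(4/q)|t_j-c|\quad(1\le j<m).
$$

*Proof.* Let $S_0$ be the set. Given $S_j$, of diameter $d_j$, cut its convex hull into $q$ equal intervals. Let $S_{j+1}$ consist of the points of $S_j$ in the most populated interval. Then $S_{m+1}$ has at least two elements, and $d_{j+1}\le d_j/q$.

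One extreme point $t_j$ of $S_j$ is at distance at least $d_j/4$ from $S_{j+1}$. Any $c\in S_{m+1}$ satisfies $d_j/4\le|t_j-c|\le d_j$, which gives the claim. $\square$

We now compare the Newton polygons of $\Phi$ at the selected scales. The last step is in the spirit of Bronshtein's theorem on hyperbolic polynomials [2], but we prove what we use.

*Proof of Theorem 5.1.* Shifting and scaling $A$ and $C$, we may take $R=[-4,4]^2$. Suppose that there is a sequence of pairs, indexed by $\nu$, with more and more such 2D-eigenvalues. Fix $m>2^{(D+1)^2}$, where $D=8\kappa$.

*Step 1: choice of points.* Apply Proposition 5.2 to the first components, and then to the heights of the selected points, letting $q\to\infty$ with $\nu$. This gives a center in $[-2,2]^2$ and $m$ 2D-eigenvalues. Move the center slightly so that $L$ is nonsingular there, and make it the origin. The selected points $(u_j,v_j)$ have nonzero coordinates and satisfy, as $\nu\to\infty$,

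$$
u_j,v_j\to0,\qquad \big|\log|u_i/u_j|\big|\to\infty,\qquad \big|\log|v_i/v_j|\big|\to\infty\quad(i\ne j). \tag{5.3}
$$

Proposition 5.1 applies to each pair of the sequence.

*Step 2: polynomial limits.* Put

$$
\Psi_j(x,y)=\frac{\Phi(u_jx,v_jy)}{\max_{a+b\le D}|c_{ab}u_j^av_j^b|},\qquad \Lambda=\frac1{\max\{|u_j|,|v_j|\}} .
$$

Use (5.1) with $\rho_1=\Lambda|u_j|$ and $\rho_2=\Lambda|v_j|$. The coefficient of $x^ay^b$ in $\Psi_j$ is then at most $K4^{a+b}\Lambda^{D-a-b}$ in modulus, and $\Lambda\to\infty$. Along a subsequence, each $\Psi_j$ converges locally uniformly on $\mathbb C^2$ to a nonzero polynomial $P_j$ of degree at most $D$. Moreover $P_j(1,1)=0$.

By the choice of $m$, two polynomials $P_i$ and $P_j$ have the same set of exponents. If $(a,b)$ and $(a',b')$ belong to this set, then

$$
(a-a')\log|u_i/u_j|+(b-b')\log|v_i/v_j|
$$

stays bounded. By (5.3), no nonzero difference of exponents is parallel to an axis, and no two differences are linearly independent.

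Hence $P_j$ is a monomial times a polynomial in $x^\alpha y^\beta$, for some nonzero integers $\alpha,\beta$. Near $(1,1)$, its zero set is the graph of $\phi(x)=x^{-\alpha/\beta}$, and $\phi'(1)\ne0$.

*Step 3: convergence of slopes.* Choose $\rho>0$ so small that on the complex set

$$
|x-1|\le\rho,\qquad |y-\phi(x)|\le\rho,
$$

the polynomial $P_j$ vanishes only where $y=\phi(x)$. For large $\nu$, the function $\Psi_j(x,\cdot)$ has a fixed positive number of zeros in this set. They satisfy $|y-\phi(x)|\le\eta_\nu$, where $\eta_\nu\to0$.

Let $\psi(x)$ be the maximum of $|\operatorname{Im}(y-\phi(x))|$ over these zeros. They are branches of an algebraic function, so $\psi$ is continuous and subharmonic. For real $x$, the numbers $v_jy$ are eigenvalues of a Hermitian matrix, so $\psi(x)=0$. The maximum principle on the upper half-disc gives

$$
\psi(1+it)\le\frac{4\eta_\nu}{\pi}\arctan\frac t\rho\le\frac{4\eta_\nu t}{\pi\rho},\qquad 0<t<\rho .
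$$

Every analyticalized eigencurve through $(u_j,v_j)$ extends holomorphically to a branch $y(x)$ of these zeros with $y(1)=1$. Letting $t\to0$ shows that

$$
|y'(1)-\phi'(1)|\le\frac{4\eta_\nu}{\pi\rho}.
$$

For large $\nu$, all these eigencurves thus have nonzero slopes of the same sign. By Theorem 4.1(2), $(u_j,v_j)$ is not a 2D-eigenvalue, a contradiction. $\square$

## 6 Number of separated 2D-eigenvalues

**Theorem 6.1.** *For every $k\ge1$ there is a constant $c_k$ such that $N_k(\epsilon)\le c_k\log^2(1/\epsilon)$ for $0<\epsilon\le1/2$.*

The proof uses the convex envelope of $\lambda_k$. Proposition 4.2 controls the points close to the envelope, and Theorem 5.1 controls those above it.

*Proof.* Normalize so that $\mathcal I=[0,1]$ and $\|C\|=1$. All eigencurves are then $1$-Lipschitz. A 2D-eigenvalue of height $h$ satisfies $\lambda_1(\mu)\ge x^H(A-\mu C)x=h$ for all $\mu$. So all 2D-eigenvalues on $\lambda_1$ have the height $\min\lambda_1$.

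It remains to bound an $\epsilon$-separated set $\mathcal S$ on a single curve $\lambda_k$ with $k\ge2$. Its first components also differ pairwise by at least $\epsilon$. Put

$$
\ell=\log(1/\epsilon),\qquad \delta=1/(4k),\qquad \eta=\delta\epsilon/4 .
$$

Let $g$ be the convex envelope of $\lambda_k$ on $[0,1]$. It is $1$-Lipschitz, and $0\le\lambda_k-g\le1$. Each point of its graph is a convex combination of two points on $\lambda_k$. By (I1),

$$
n_+(L(\mu,\lambda))\le2k-2\qquad\text{for }0\le\mu\le1,\ \lambda\ge g(\mu). \tag{6.1}
$$

Let $g'$ be a one-sided derivative of $g$. Partition $[0,1]$ into $O_k(\ell)$ intervals of two kinds. On the interval $J_0$ we have $|g'|\le\delta\epsilon$, and there we set $s=\delta\epsilon$. On every other interval, $g'$ has one sign and $s\le|g'|\le(1+\delta)s$ for some $s>0$.

Fix one of the intervals, $J$, and note that $|g'|\le2s$ on it. It suffices to show that $O_k(\ell)$ points of $\mathcal S$ lie over $J$. For such a point $p=(\mu,h)$, let $e(p)=h-g(\mu)$, and let $d(p)$ be the distance from $\mu$ to the nearer endpoint of $J$.

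Call two of these points $p,p'$ *aligned* if

$$
|e(p)-e(p')|\le\delta s|\mu-\mu'| .
$$

If $J\ne J_0$, the chords between pairwise aligned points have slopes of one sign, with moduli in $[(1-\delta)s,(1+2\delta)s]$. The ratio of any two is at most $1+1/k$. By Proposition 4.2,

$$
\text{at most }k\text{ points over }J\ne J_0\text{ are pairwise aligned.} \tag{6.2}
$$

*Step 1: points near the envelope or an endpoint.* Two points with $e\le\eta$ satisfy $\epsilon\le2s|\mu-\mu'|+\eta$. Over $J_0$ this is impossible. Over the other intervals it gives $\delta s|\mu-\mu'|\ge\eta$, so the points are aligned. Thus at most $k$ points have $e\le\eta$. Also, at most two points have $d<\epsilon/2$. Discard all of these.

For each remaining point $p=(\mu,h)$, put $w=\min\{d(p),e(p)/(4s)\}$ and

$$
R(p)=[\mu-w,\mu+w]\times[h-e(p)/2,\,h+e(p)/2].
$$

This rectangle lies on or above the graph of $g$. By (6.1) and Theorem 5.1, $\frac12R(p)$ contains at most $T(2k-2)$ points of $\mathcal S$. We cover the remaining points by $O_k(\ell)$ rectangles $\frac12R(p)$.

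*Step 2: points with $d\ge e/(4s)$.* Group these points into the $O_k(\ell)$ classes $E\le e<2E$, where $E=2^j\eta$ and $j\ge0$. In one class, choose a maximal subset whose first components differ pairwise by at least $E/(\delta s)$. Its points are pairwise aligned, so there are at most $k$ of them by (6.2). Over $J_0$ there is at most one, since $E/(\delta s)\ge k>1$.

Every point of the class is within $E/(\delta s)$ horizontally of a chosen point, and hence within $E+2E/\delta$ vertically. The class is therefore covered by $O_k(1)$ cells of width $E/(8s)$ and height $E/4$. A cell that contains a point $p$ of the class lies in $\frac12R(p)$.

*Step 3: points with $d<e/(4s)$.* Treat separately the points nearest to each endpoint $a$ of $J$. Since $|g(\mu)-g(a)|\le2sd<e/2$, the quantity $z=h-g(a)$ satisfies

$$
e/2<z<3e/2 .
$$

Thus $\eta/2<z<3/2$ and $\epsilon/2\le d\le1/2$.

Draw vertical lines at values of $d$ in geometric progression with ratio $5/4$. Draw horizontal lines at values of $z$ in geometric progression with ratio $9/8$. Choose the lines to avoid $\mathcal S$. Only $O_k(\ell)$ lines are needed. A cell of this grid that contains one of the points $p$ lies in $\frac12R(p)$, because $d/4\le w/2$ and $z/8\le e/4$.

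Order the points by their first components. Consecutive points in different cells are separated by a grid line. A vertical line separates at most one consecutive pair. By Proposition 4.1, a horizontal line separates at most $2k$ such pairs. Hence only $O_k(\ell)$ cells are occupied.

Summing over the $O_k(\ell)$ intervals $J$ gives $|\mathcal S|=O_k(\ell^2)$. $\square$

Theorem 4.1(4) removes the restriction to an interval when $C$ is nonsingular.

**Corollary 6.1.** *Let $A\ne0$, let $C$ be nonsingular, and let $0<\epsilon\le1$. A set of 2D-eigenvalues on $\lambda_1,\dots,\lambda_k$ whose heights differ pairwise by at least $\epsilon\|A\|$ has at most $c_k\log^2(2\|C\|\|C^{-1}\|/\epsilon)$ elements.*

For $k=2$, a direct argument gives the exact order.

**Theorem 6.2.** *For $0<\epsilon\le1$, we have $N_2(\epsilon)\le9+4\log_2(1/\epsilon)$. Consequently $N_2(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

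*Proof.* Normalize as before. The curve $\lambda_1$ contributes at most one point. Let $\mu_0$ minimize $\lambda_2$ on $[0,1]$, and consider the points of the set on $\lambda_2$ with $\mu\ge\mu_0$.

Suppose that three of them, at $\mu_1<\mu_2<\mu_3$, have decreasing heights. Let $h$ be the middle height and $x$ the corresponding 2D-eigenvector. Then $\mu_0<\mu_1$, and $\lambda_2<h$ at both $\mu_0$ and $\mu_3$.

For every $\mu$ we have $L(\mu,h)x=(\mu_2-\mu)Cx$. If $y\perp Cx$ and $y^HL(\mu,h)y>0$, then $L(\mu,h)$ is positive semidefinite on the plane spanned by $x$ and $y$. This forces $\lambda_2(\mu)\ge h$. So $L(\mu_0,h)$ and $L(\mu_3,h)$ are negative semidefinite on $(Cx)^\perp$, and so is their convex combination $L(\mu_1,h)$. This gives $\lambda_2(\mu_1)\le h$, a contradiction.

By Dilworth's theorem [3], the points with $\mu\ge\mu_0$ split into two sequences in which both coordinates increase. By Proposition 4.2, the slopes of successive chords in such a sequence more than double. These slopes lie in $[\epsilon,1]$, so each sequence has at most $2+\log_2(1/\epsilon)$ points.

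The points with $\mu\le\mu_0$ are treated by reflection, which gives the upper bound. The lower bound is Theorem 3.1. $\square$

## 7 Applications revisited

### 7.1 Optimization of the $k$-th eigenvalue

**Corollary 7.1.** *Let $k\ge2$ and $0<\epsilon\le1/2$. If $\lambda_k$ has $m$ peaks of size $\epsilon\|C\||\mathcal I|$ on $\mathcal I$, then $m\le(k-1)N_k(\epsilon)$. In particular, for matrices of any order,*

$$
\epsilon\le\exp\left(-\sqrt{m/(kc_k)}\right).
$$

*Proof.* Put $\gamma=\epsilon\|C\||\mathcal I|$, and let $H_i$ be the maximum of $\lambda_k$ on $[a_{i-1},a_i]$. It is attained in the interior, so it is the height of a 2D-eigenvalue by Theorem 4.1(3).

Suppose that $k$ of the $H_i$ lie in an interval $[H,H+\gamma)$. Take $h$ slightly below $H$. Then $\lambda_k<h$ at the endpoints of the corresponding $k$ intervals, and $\lambda_k>h$ somewhere inside each of them. This contradicts Proposition 4.1.

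A greedy choice from the bottom therefore yields at least $m/(k-1)$ heights that differ pairwise by at least $\gamma$. $\square$

### 7.2 Minmax of Rayleigh quotients

**Corollary 7.2.** *Let $A\ne B$ be real symmetric and $0<\epsilon\le1$. A set of local minimum values of (2.1) that differ pairwise by at least $\epsilon\|A-B\|$ has at most $10+4\log_2(1/\epsilon)$ elements.*

*Proof.* Put $C=A-B$. Let $x$ be a unit local minimizer that is not global, with value $\lambda$. A single Rayleigh quotient has no nonglobal local minimizer, so $\rho_A(x)=\rho_B(x)$, that is, $x^TCx=0$. The first-order condition gives $(A-\mu C)x=\lambda x$ for some $\mu\in[0,1]$.

Suppose that $Cx=0$. Then $Ax=Bx=\lambda x$. For small $t\ne0$, the difference $\rho_A(x+ty)-\lambda$ has the sign of $\rho_A(y)-\lambda$, and likewise for $B$. Local minimality would then imply global minimality. Hence $Cx\ne0$, and $C$ is indefinite.

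The vector $x$ locally minimizes $\rho_A$ on the cone $y^TCy=0$, which is smooth at $x$. The second-order condition gives $L(\mu,\lambda)\succeq0$ on $(Cx)^\perp$, as in [10]. So $(\mu,\lambda)$ is a 2D-eigenvalue on $\lambda_{n-1}$ or $\lambda_n$. Apply Theorem 6.2 to $(-A,-C)$ with $\mathcal I=[0,1]$, and add one for the global minimum. $\square$

## 8 Conclusion

For fixed $k$, the number of 2D-eigenvalues that can be distinguished on the first $k$ eigencurves at relative tolerance $\epsilon$ is $O(\log^2(1/\epsilon))$, whatever the order of the matrices. Logarithmic growth occurs for every $k\ge2$, and it is the exact order for $k=2$.

We have not determined whether the second logarithm is needed for $k\ge3$, or how $c_k$ must grow with $k$. An explicit constant would also be of interest for global methods of eigenvalue optimization such as [6].
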